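\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hI}{\hat{\mathcal{I}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rk}{\mathcal{R}^*_{\mathrm{kn}}}
\newcommand{\Ru}{\mathcal{R}^*_{\mathrm{un}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Minimax Regret in Nonparametric Detection of Anomalous Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among $n$ sequences of $m$ samples each, $s$ are drawn from an anomalous density $q$ and the others from a typical density $p$. We ask when a test that knows neither density can identify the anomalous sequences with asymptotically the same probability of error as the optimal test that knows both. The densities are $\alpha$-H\"older on $[0,1]^d$ and bounded away from zero, $s\le n^\beta$ for some $\beta<1$, and $m$ is at least a sufficiently large multiple of $\log n$. The answer depends on $\kappa=m(sm)^{-2\alpha/(2\alpha+d)}$ and $W=\sqrt{\log n/\log(2s)}$. With $s$ known, the minimax excess probability of error tends to zero if and only if $\kappa/W\to0$, and it tends to one if $\kappa/W\to\infty$. With $s$ unknown, it has the exact order $\min\{1,(\kappa+\log 2W)/W\}$. In particular, for known $s$ and $m$ of order $\log n$, ignorance of the densities costs nothing if $\alpha>d/2$. If $\alpha<d/2$, the cost falls from one to zero as $s$ passes $(\log n)^{(d-2\alpha)/(4\alpha)}(\log\log n)^{(2\alpha+d)/(4\alpha)}$.
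\end{abstract}
{\bf Key words:} Anomalous hypothesis testing, exact recovery, H\"older densities, minimax regret.

\section{Introduction}

This paper concerns the anomalous hypothesis testing model of Zou, Liang, Poor and Shi \cite{Zou}. There are $n$ sequences, each consisting of $m$ independent and identically distributed (i.i.d.) samples. The $s$ \emph{anomalous} sequences follow $q$, the \emph{typical} ones follow $p$, and neither distribution is known. A test must name exactly the anomalous sequences. The search for vacant channels among many busy ones is a standard application.

It is shown in \cite{Zou} that, as $n$ grows, a sample size of order $\log n$ suffices for fixed $p$ and $q$ and known $s$. This is the order needed by an \emph{oracle} that knows the distributions. Such a comparison leaves open whether knowledge of the distributions has any value. The oracle's probability of error falls from one to zero over a range of $m$ much shorter than $\log n$. A test may therefore have the right order of sample size, or even the right leading constant, and still fail with high probability on data for which the oracle succeeds.

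We compare the two probabilities of error at the \emph{same} $n$, $s$ and $m$, and call their largest difference over $p$ and $q$ the \emph{regret}. The density $p$ is easy to learn, since almost all sequences follow it. The density $q$ can be learned only from the sequences that are being sought. Our question is how many of them there must be for the regret to vanish.

Two effects compete. Estimating $q$ from $sm$ samples costs each anomalous sequence about $\kappa$ nats of log-likelihood ratio, and $\kappa$ decreases with $s$. However, success is decided by the weakest anomalous sequence. Its log-likelihood ratio fluctuates by about $W$ nats, and $W$ also decreases with $s$. We prove that the ratio $\kappa/W$ determines the answer.

We write $c$ and $C$ for positive constants that depend only on the model parameters $d,\alpha,B,\beta$ of Section~\ref{sec:model} and may change between occurrences. A further dependence is shown by a subscript, as in $C_\lambda$. We write $x\asymp y$ if $cy\le x\le Cy$. The $L^2$ norm is $\|\cdot\|$, the Kullback--Leibler divergence is $D$, and $H^2(u,u')=1-\int\sqrt{uu'}$. Logarithms are natural.

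\subsection{Main Contributions}

(1) For known $s$, we show that the minimax regret tends to zero if and only if $\kappa/W\to0$, and that it tends to one if $\kappa/W\to\infty$. The converse holds even when $p$ is known.

(2) For unknown $s$, we determine the minimax regret up to constant factors, and a single test attains it for all $s$. Ignorance of $s$ alone costs order $\log(2W)/W$, which vanishes exactly when $s=n^{o(1)}$.

(3) For $m\asymp\log n$, we find a transition at smoothness $\alpha=d/2$. Above it, one anomalous sequence is enough to match the oracle. Below it, the number needed is polylogarithmic in $n$, and we give its exact order.

(4) We show that the anomalous sequences must be pooled. For $\alpha<d/2$, every test that ranks the sequences by a fixed score has regret tending to one, whatever the value of $s$.

\subsection{Related Work}

For finite alphabets, Li, Nitinawarat and Veeravalli \cite{Li} showed that the error exponent of a generalized likelihood test approaches that of the oracle as the number of sequences grows; see also \cite{Geiger}. Second-order asymptotics on finite alphabets, under a generalized Neyman--Pearson criterion, are given in \cite{ZWH}. For continuous distributions, the tests of \cite{Zou,ZZ1,ZZ2} use the maximum mean discrepancy and come with achievable error exponents. These results do not compare a nonparametric test with the oracle at sample sizes where the oracle's error is neither close to zero nor close to one.

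The case $s=1$ is close to testing a simple hypothesis against a composite one, whose second-order behavior on finite alphabets is studied in \cite{Wat,HRK}. In that case $\kappa$ is the order of the minimax redundancy of the class \cite{YB}, and our condition compares it with the standard deviation of the log-likelihood ratio. The main difficulty here is to let $s$ grow, so that $q$ is learned from a vanishing fraction of unlabeled sequences.

Comparison with an oracle goes back to Robbins \cite{Rob} and, in universal testing, to Feder and Merhav \cite{FM}. For Gaussian mixtures, the effect of an unknown high-dimensional mean on exact recovery is determined in \cite{Nda}. The recent paper \cite{Temp} computes the limiting probability of exact recovery in the critical window for Gaussian models with an unknown template, and it is the closest to ours in aim. Our model differs in having a rare class and unknown densities. Its window is also unbounded when $s=n^{o(1)}$.

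We use several known ideas. These are penalized likelihood on nets \cite{BC}, robust estimation \cite{BB}, leave-one-out classification \cite{GMZZ}, step-up thresholds \cite{BH}, and exponential tilting combined with the Berry--Esseen theorem \cite{PPV}. The converse combines Assouad's hypercube \cite{Ass} with an information-spectrum argument in the manner of \cite{VH}.

\subsection{Organization of the Paper}

Section~\ref{sec:model} defines the model and the regret. Section~\ref{sec:test} gives the tests and their guarantees. Section~\ref{sec:conv} gives the converse results, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Problem Statement}\label{sec:model}

Fix an integer $d\ge1$ and real numbers $\alpha>0$, $B>1$ and $0<\beta<1$. Let $\cF$ be the class of probability densities $u$ on $[0,1]^d$ with $1/B\le u\le B$ and H\"older norm $\|u\|_{C^\alpha}\le B$.

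The set $\cI$ of anomalous indices is uniform among the $s$-subsets of $\{1,\ldots,n\}$. Given $\cI$, the sequences $Y_i=(y_{i1},\ldots,y_{im})$ are independent. Their samples are i.i.d.\ with density $q\in\cF$ if $i\in\cI$, and with density $p\in\cF$ otherwise. We abbreviate $u(Y_i)=\prod_{k}u(y_{ik})$. Throughout, $n$ exceeds a constant, and
\[
\ell:=\log n,\qquad 1\le s\le n^\beta,\qquad m\ge\ell .
\]

A test is a possibly randomized estimate $\hI$ of $\cI$. The oracle $\cI^*$ selects the $s$ largest values of $L_i=\log(q(Y_i)/p(Y_i))$, with ties ordered at random. It has the smallest probability of error among all tests that know $p$, $q$ and $s$.

\begin{definition}
The regret of a test with $s$ anomalous sequences is
\[
\cR_s(\hI)=\sup_{p,q\in\cF}\big[\Pr(\hI\ne\cI)-\Pr(\cI^*\ne\cI)\big].
\]
The minimax regrets for known and unknown $s$ are
\[
\Rk=\inf_{\hI}\cR_s(\hI),\qquad \Ru=\inf_{\hI}\max\{\cR_s(\hI),\cR_{s+1}(\hI)\}.
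\]
\end{definition}

The definition of $\Ru$ leaves only two possible values of $s$, which makes the converse stronger. The test that attains it uses no information about $s$. Our results are stated in terms of
\begin{equation}
\gamma=\frac{d}{2\alpha+d},\qquad \kappa=\frac{(sm)^\gamma}{s},\qquad W_k=\sqrt{\frac{\ell}{\log(2k)}},\qquad W=W_s .
\end{equation}
Note that $1\le W\le2\sqrt\ell$.

\section{Test and Performance Guarantee}\label{sec:test}

Each sequence receives a score built from estimates of $p$ and $q$ that do not use that sequence. For $k\ge1$, let $\cN_k\subset\cF$ be a $2^{-k}$-net of $\cF$ in the supremum norm with $\log|\cN_k|\le C2^{kd/\alpha}$. Such nets exist by \cite{KT}. For $u\in\cN=\bigcup_k\cN_k$, put
\[
\Gamma(u)=\min\{k+\log|\cN_k|:u\in\cN_k\},\qquad\text{so that}\qquad\sum_{u\in\cN} e^{-\Gamma(u)}\le1 .
\]

To estimate $p$ we use the following property of $\rho$-estimators on a finite model.

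\begin{lemma}[Baraud and Birg\'e \cite{BB}]\label{lem:rho}
For every finite set $\mathcal Q$ of distributions there is an estimator $\hat Q\in\mathcal Q$ with the following property. For independent observations with arbitrary laws $P_j$, and every $x>0$, with probability at least $1-e^{-x}$,
\[
\sum_jH^2(P_j,\hat Q)\le C\Big(\min_{Q\in\mathcal Q}\sum_jH^2(P_j,Q)+\log(2|\mathcal Q|)+x\Big),
\]
where $C$ is a universal constant.
\end{lemma}

Choose $k$ with $2^{-k}\asymp(nm)^{-\alpha/(2\alpha+d)}$ and take $\mathcal Q=\{u^{\otimes m}:u\in\cN_k\}$. Treat each sequence as one observation. Let $\hat p_{ij}$ be the density selected from all sequences other than $Y_i$ and $Y_j$, and let $\hat p_i=\hat p_{ii}$.

To estimate $q$, we let a sequence contribute only when its likelihood ratio exceeds $n$:
\begin{equation}\label{eq:qhat}
\hat q_i\in\arg\max_{u\in\cN}\Big\{\sum_{j\ne i}\Big(\log\frac{u(Y_j)}{\hat p_{ij}(Y_j)}-\ell\Big)_+-3\Gamma(u)\Big\}.
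\end{equation}
The maximum exists because the sum is bounded and $\Gamma$ has finite sublevel sets.

The sequences that are hard to classify resemble neither $p$ nor $q$, but a member of the family $r_t\propto p^{1-t}q^t$. Define
\[
t(p,q)=\max\{t\in[0,2]:mD(r_t\|p)\le\ell\},\qquad r(p,q)=r_{t(p,q)} .
\]
With $\hat r_i=r(\hat p_i,\hat q_i)$, the score of $Y_i$ is
\begin{equation}
\hat S_i=\log\frac{\hat r_i(Y_i)}{\hat p_i(Y_i)}-\log\frac{n}{\sqrt\ell}.
\end{equation}
We use $\hat r_i$ instead of $\hat q_i$ so that, on the hard sequences, the bias of the score is quadratic in the error of $\hat q_i$.

\subsection{Known $s$}

When $s$ is known, the natural test is
\begin{equation}\label{eq:top}
\hI=\{\text{the indices of the $s$ largest scores }\hat S_i\}.
\end{equation}

\begin{proposition}\label{prop:known}
If $\kappa\le1$, the test \eqref{eq:top} satisfies $\cR_s(\hI)\le C(\kappa^c+\ell^{-c})$.
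\end{proposition}
\begin{proof}
See Appendix~\ref{app:known}.
\end{proof}

This result is needed when $W$ is bounded, that is, when $s$ is at least a power of $n$. When $W$ is large, the next test tolerates a much larger $\kappa$.

\subsection{Unknown $s$}

Let $\hat k$ be the largest $k\ge1$ such that at least $k$ scores are at least $\log W_k$. Put $\mathcal J_1=\{i:\hat S_i\ge\log W_{\hat k}\}$, and put $\mathcal J_1=\emptyset$ if there is no such $k$. A lone anomalous sequence cannot be helped by the others, so we also let
\[
\mathcal J_0=\Big\{i:\max_{u\in\cN}\Big[\log\frac{u(Y_i)}{\hat p_i(Y_i)}-\Gamma(u)\Big]\ge\ell+\log\ell\Big\}.
\]
The test is
\begin{equation}\label{eq:step}
\hI=\mathcal J_0\cup\mathcal J_1 .
\end{equation}

\begin{theorem}\label{thm:unknown}
For every $1\le s\le n^\beta$ and $m\ge\log n$, the test \eqref{eq:step} satisfies
\[
\cR_s(\hI)\le C\,\frac{\kappa+\log(2W)}{W}.
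\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:unknown}.
\end{proof}

Together the two tests show that
\begin{equation}\label{eq:suff}
\kappa/W\to0\quad\Longrightarrow\quad\Rk\to0 .
\end{equation}
Indeed, if $W\ge(\kappa/W)^{-1/2}$ we use \eqref{eq:step}. Otherwise $\kappa\le(\kappa/W)^{1/2}$, and we use \eqref{eq:top}.

\subsection{Example with Logarithmic Sample Size}

We now specialize to the sample sizes on which \cite{Zou} focuses. For $\alpha<d/2$, let
\[
s_n^*=(\log n)^{\frac{d-2\alpha}{4\alpha}}(\log\log n)^{\frac{2\alpha+d}{4\alpha}}.
\]

\begin{corollary}\label{cor:log}
Let $m\asymp\log n$. Then $\kappa/W\to0$ exactly in the following cases, and in each of them $\Rk\to0$:
\begin{enumerate}
\item[(i)] $\alpha>d/2$;
\item[(ii)] $\alpha=d/2$ and $s\to\infty$;
\item[(iii)] $\alpha<d/2$ and $s/s_n^*\to\infty$.
\end{enumerate}
If $\alpha<d/2$ and $s/s_n^*\to0$, then $\kappa/W\to\infty$.
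\end{corollary}
\begin{proof}
We have $\kappa/W\asymp\ell^{\gamma-1/2}g(s)$ with $g(s)=s^{\gamma-1}\sqrt{\log(2s)}$. The function $g$ is positive, bounded and regularly varying with negative index. For $\alpha<d/2$ it satisfies $g(s_n^*)\asymp\ell^{1/2-\gamma}$. Now apply \eqref{eq:suff}.
\end{proof}

For example, for Lipschitz densities one anomalous sequence suffices in dimension one. In dimension four the threshold is $(\log n)^{1/2}(\log\log n)^{3/2}$.

\section{Necessary Condition and Optimality}\label{sec:conv}

In this section $m\ge C_*\log n$ for a sufficiently large constant $C_*$. Some such condition is needed, because for $m\le c\log n$ the oracle itself fails for all $p,q\in\cF$. We begin with the cost of not knowing $q$.

\begin{theorem}\label{thm:conv}
The following statements hold, even if $p$ is known to be uniform.
\begin{enumerate}
\item[(a)] If $\kappa\ge C$, then $\Rk\ge c\min\{1,\kappa/W\}$.
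\item[(b)] If $\kappa/W\to\infty$, then $\Rk\to1$.
\item[(c)] If $\liminf\kappa/W>0$, then $\liminf\Rk>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}. We place the oracle inside its transition, and put order $\kappa$ nats of each anomalous sequence's evidence into small bumps. The signs of these bumps remain uncertain even when all other anomalous sequences are revealed.
\end{proof}

Call a test \emph{separable} if it selects the $s$ largest values of $T(Y_i)$, with ties ordered at random. The function $T$ may depend on $n,s,m$ and $p$. Such tests gain nothing from the number of anomalies.

\begin{proposition}\label{prop:sep}
For separable tests, parts (a) and (b) of Theorem~\ref{thm:conv} hold with $m^\gamma$ in place of $\kappa$. In particular, if $\alpha<d/2$, their regret tends to one for every $s$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:conv}.
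\end{proof}

We next isolate the cost of not knowing $s$.

\begin{proposition}\label{prop:s}
Even if $p$ and $q$ are known, $\Ru\ge c\log(2W)/W$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:s}.
\end{proof}

The upper and lower bounds combine as follows.

\begin{theorem}[Optimality]
Let $1\le s\le n^\beta$ and $m\ge C_*\log n$.
\begin{enumerate}
\item[(a)] As $n\to\infty$, $\Rk\to0$ if and only if $\kappa/W\to0$. If $\kappa/W\to\infty$, then $\Rk\to1$.
\item[(b)] We have
\[
\Ru\asymp\min\Big\{1,\frac{\kappa+\log(2W)}{W}\Big\},
\]
and the test \eqref{eq:step} attains this order for all $s$ simultaneously.
\item[(c)] If $\kappa\ge C\log(2W)$, then $\Rk\asymp\min\{1,\kappa/W\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from \eqref{eq:suff} and Theorem~\ref{thm:conv}. The upper bounds in (b) and (c) follow from Theorem~\ref{thm:unknown}, applied to $s$ and $s+1$ with $\beta$ slightly enlarged. The lower bounds follow from Theorem~\ref{thm:conv}(a), Proposition~\ref{prop:s} and $\Ru\ge\Rk$.
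\end{proof}

In particular, for $m\ge C_*\log n$ the conditions of Corollary~\ref{cor:log} are also necessary.

\section{Conclusion}\label{sec:conc}

We have determined when unknown H\"older densities can be handled with no asymptotic increase in the probability of error, and we have found the order of the minimax regret for unknown $s$. Several questions remain. For known $s$ and $\kappa$ below order $\log(2W)$, we characterize when the regret vanishes but do not determine its order. We do not treat $s$ proportional to $n$. Finally, the tests use the class $\cF$ and search over nets, and we do not know whether an efficient test has the same regret.

\appendix
\vspace{0.3in}
\noindent{\Large\textbf{Appendix}}

\section{Proof of Proposition~\ref{prop:known}}\label{app:known}

We first prove several lemmas that are also used in the later appendices. We condition on $\cI$ except when its posterior distribution is used.

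\subsection{Basic Estimates}

All single-sample densities below are bounded above and below by positive constants. For such densities $u,u',w$, each of $D(u\|u')$, $H^2(u,u')$, $\chi^2(u\|u')$ and $\Var_w\log(u/u')$ is of order $\|u-u'\|^2$. For the lower bound on the variance, note that $\|\log(u/u')-z\|\ge c\|u-e^zu'\|$ for bounded $z$, and that $|1-e^z|\le\|u-e^zu'\|$. By the Cauchy--Schwarz inequality we also have
\begin{equation}\label{eq:mean}
\Big|\int w\log\frac u{u'}\Big|\le C\|u-u'\|\big(\|u-u'\|+\|w-u\|\big).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $(U,Z)$ be a sum of i.i.d.\ pairs that are bounded by a constant.
\begin{enumerate}
\item[(a)] For real $\lambda$, $\E e^{\lambda(Z-\E Z)}\le\exp(C_\lambda\Var Z)$.
\item[(b)] $U$ lies in any given unit interval with probability at most $C/\sqrt{\Var U}$. If $\Var U\asymp\ell$, there is a constant $h\ge1$ such that every open interval of length $h$ within $5\sqrt\ell$ of $\E U$ has probability at least $1/\sqrt\ell$.
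\item[(c)] Suppose that $\Var U\asymp\ell$ and $|\E Z|+\Var Z\le Cv$. For every unit interval $J$ and $\lambda>0$,
\[
\Pr(U\in J,\ |Z|\ge z)\le\frac{C\epsilon_\lambda(z)}{\sqrt\ell},\qquad
\epsilon_\lambda(z):=\min\Big\{1,\frac{v+v^2}{z^2},e^{C_\lambda v-\lambda z}\Big\},
\]
where $\epsilon_\lambda(z):=1$ for $z\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $e^x\le1+x+C_\lambda x^2$ on the relevant bounded interval. By the Berry--Esseen theorem, the distribution function of $U$ is within $C/\sqrt{\Var U}$ of the matching Gaussian one, which gives (b). For (c), split the sum into two halves. One half of $Z$ has modulus at least $z/2$. Bound this event by Markov's inequality or by (a), and apply (b) to the other half of $U$.
\end{proof}

For $j\in\cI$ we have
\begin{equation}\label{eq:low}
\Pr(\cI^*=\cI,\ L_j\le\ell-\log\ell)\le\frac{n/\ell}{n-s+1}\le\frac2\ell .
\end{equation}
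To see this, change the density of $Y_j$ from $q$ to $p$. This costs a factor of at most $n/\ell$, and $Y_j$ then outranks all $n-s$ typical sequences with probability $1/(n-s+1)$.

\subsection{The Tilted Density}

\begin{lemma}\label{lem:tilt}
(a) For $p,q,\tilde p,\tilde q\in\cF$, we have $\|r(p,q)-r(\tilde p,\tilde q)\|\le C\Delta$, where $\Delta=\|p-\tilde p\|+\|q-\tilde q\|$.

(b) If $t(p,q)=2$, then $\Pr(\cI^*=\cI)\le C/\ell$.
\end{lemma}
\begin{proof}
On $[0,2]$ we have
\begin{equation}\label{eq:der}
\frac{d}{dt}D(r_t\|p)=t\Var_{r_t}\log(q/p)\asymp t\|p-q\|^2 .
\end{equation}
Hence $k(t)=\sqrt{D(r_t\|p)}$ has derivative at least $c\|p-q\|$. Also $k(t)=\|\Phi(r_t,p)\|$, where $\Phi(x,y)=\operatorname{sign}(x-y)\sqrt{x\log(x/y)-x+y}$ is smooth on $(0,\infty)^2$. Mark the quantities for $(\tilde p,\tilde q)$ with a tilde. Since $\|r_t-\tilde r_t\|\le C\Delta$, we get $|k-\tilde k|\le C\Delta$ on $[0,2]$.

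Let $t$ and $\tilde t$ be the two selected parameters. If $t<\tilde t$, then $k(t)=\sqrt{\ell/m}\ge k(\tilde t)-C\Delta$. If $t>\tilde t$, then $k(t)\le\sqrt{\ell/m}\le k(\tilde t)+C\Delta$. In both cases $\|r_t-r_{\tilde t}\|\le C|t-\tilde t|\,\|p-q\|\le C\Delta$, which proves (a).

If $t(p,q)=2$, then \eqref{eq:der} gives $mD(q\|p)\le(1-c)\ell$. An anomalous $L_j$ has this mean and variance at most $C\ell$. Chebyshev's inequality and \eqref{eq:low} prove (b).
\end{proof}

Pairs with $t(p,q)=2$ contribute at most $C/\ell$ to the regret. From now on let $t=t(p,q)<2$ and $r=r(p,q)$, so that $mD(r\|p)=\ell$. Let $P,Q,R$ be the laws of a sequence drawn from $p,q,r$. Put
\[
V=m\|p-q\|^2,\qquad a=\frac1t-1,\qquad S=\log\frac{r(Y)}{p(Y)}-\log\frac n{\sqrt\ell},
\]
and let $S_i$ be the value of $S$ at $Y_i$. Then $t^2V\asymp\ell$ and $a>-1/2$. Under $R$, the variable $S$ has mean $\frac12\log\ell$ and variance of order $\ell$. Since $\log(q/r)-a\log(r/p)$ is constant,
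\begin{equation}\label{eq:lr}
\frac{dP}{dR}=\frac{\sqrt\ell}{n}e^{-S},\qquad\frac{dQ}{dR}=\sqrt\ell\,\omega e^{aS},\qquad\omega:=\ell^{-(1+a)/2}e^{-b},
\end{equation}
where $b=mD(r\|q)\asymp(1-t)^2V\asymp a^2\ell$. In particular $e^{L_i}=n\omega e^{(1+a)S_i}$, so the oracle ranks by $S_i$. If $a>0$, differentiating along $r_t$ gives
\begin{equation}\label{eq:shift}
\E_QS-\E_RS\asymp t(1-t)V\asymp a\ell .
\end{equation}

If $V\le C\ell$, then $a$ is bounded. In that case Lemma~\ref{lem:basic}(b) and \eqref{eq:lr} give
\begin{align}
P(S\ge x)&\le Ce^{-x}/n, & Q(x\le S\le x+1)&\le C\omega e^{ax},\label{eq:up}\\
P(x<S<x+h)&\ge ce^{-x}/n, & Q(x<S<x+h)&\ge c\,\omega e^{ax}.\label{eq:down}
\end{align}
Here \eqref{eq:up} holds for all $x$, and \eqref{eq:down} holds for $|x|\le4\sqrt\ell$. Define
\[
X=\max_{j\notin\cI}S_j,\qquad\xi=\max\{0,-X\},\qquad M=\min_{j\in\cI}S_j,\qquad M_i=\min_{j\in\cI\setminus\{i\}}S_j,
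\]
with $\min\emptyset=\infty$. The next lemma is the source of the factor $1/W$.

\begin{lemma}\label{lem:window}
Let $V\le C\ell$. Then $\Pr(\xi>x)\le\exp(-ce^x)$ for $0\le x\le\sqrt\ell$. Moreover, for $i\in\cI$ and $\lambda>0$,
\[
s\omega e^{\lambda|a|W}\,\E\big[e^{\lambda\xi};\ M_i\ge X,\ \xi\le\sqrt\ell\,\big]\le C_\lambda/W .
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:down}. It implies that $\E[e^{\lambda\xi};\xi\le\sqrt\ell]\le C_\lambda$ for every $\lambda$. By \eqref{eq:lr},
\[
\omega\le C\ell^{-1/2}e^{-ca^2\ell}=C\ell^{-1/2}(2s)^{-c(aW)^2}.
\]
If $s=1$, or if $|a|W$ exceeds a large constant, this gives $s\omega e^{\lambda|a|W}\le C_\lambda/\sqrt\ell$, which suffices.

Otherwise $s\ge2$ and $|a|W\le C$. For fixed $\xi\le\sqrt\ell$, apply \eqref{eq:down} to $\lceil W/h\rceil$ consecutive intervals below $-\xi$. This gives $Q(S<-\xi)\ge c\,\omega We^{-C\xi}$. Therefore
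\[
\Pr(M_i\ge X\mid X)\le\exp(-cs\omega We^{-C\xi})\le\frac{Ce^{C\xi}}{s\omega W},
\]
and the claim follows by taking expectations.
\end{proof}

\subsection{Accuracy of the Scores}

Assume $\kappa\le W$, and let $\zeta=n^{-c}$ for a sufficiently small $c$. Given $v$, define the event
\[
\cA_i=\{m\|\hat p_i-p\|^2\le\zeta,\ \ m\|\hat q_i-q\|^2\le v\}.
\]
It does not depend on $Y_i$. We only need it to hold when the oracle succeeds.

\begin{lemma}\label{lem:est}
There are constants $c_0,C_0$ such that, for $0<\eta\le c_0$, $A\ge C_0(\kappa+1)$ and $v=C(\kappa+\eta A+e^{-A/4})$,
\[
\Pr\big(\cI^*=\cI,\text{ and $\cA_i$ fails for some $i$ with }\cI\ne\{i\}\big)\le\frac{C(A+\log\ell)}{\eta\sqrt\ell}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the typical density.} Apply Lemma~\ref{lem:rho} with $x=4\ell$. With probability at least $1-n^{-2}$, for all $i$ and $j$,
\[
H^2(p^{\otimes m},\hat p_{ij}^{\otimes m})\le C\,\frac{(nm)^\gamma+s+\ell}{n}.
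\]
Since $(nm)^\gamma/n=\kappa(s/n)^{1-\gamma}$, the right side is at most $n^{-c}$. Hence $m\|\hat p_{ij}-p\|^2\le\zeta$.

Let $e_{ij}=\log(p(Y_j)/\hat p_{ij}(Y_j))$. Given such a $\hat p_{ij}$, it is a sum of bounded independent terms with variance at most $C\zeta$. By Bennett's inequality it lies within $C$ of its mean, except with probability $n^{-4}$. By \eqref{eq:mean}, with probability at least $1-C/n$, for all $i$ and $j$,
\begin{equation}\label{eq:e}
|e_{ij}|\le C\quad(j\notin\cI),\qquad|e_{ij}|\le\bar e:=C(1+\sqrt{\zeta V})\quad(j\in\cI).
\end{equation}

\emph{Step 2: most anomalous sequences contribute to \eqref{eq:qhat}.} Call $j\in\cI$ \emph{weak} if $L_j<\ell+A+\bar e$. The variance of $L_j$ is of order $V\ge c\ell$. Hence \eqref{eq:low} and Lemma~\ref{lem:basic}(b) give
\begin{equation}\label{eq:weak}
\Pr(\cI^*=\cI,\ j\text{ is weak})\le C(A+\log\ell)/\sqrt\ell .
\end{equation}
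By Markov's inequality, we may assume that at most $\eta s$ indices are weak.

\emph{Step 3: the anomalous density.} Choose $q_0\in\cN$ with $m\|q_0-q\|^2\le C\kappa$ and $\Gamma(q_0)\le Cs\kappa$. Put
\[
\Delta_j(u)=\log\frac{u(Y_j)}{q(Y_j)},\qquad v_u=m\|u-q\|^2,\qquad x=\log((s+1)\ell)\le Cs\kappa .
\]
The sets $\cI_i=\cI\setminus\{i\}$ take at most $s+1$ values, and $|\cI_i|\ge s/2$ when $\cI_i\neq\emptyset$. With probability at least $1-C/\ell$, the following hold for all $u\in\cN$ and all $i$:
\begin{align*}
\sum_{j\notin\cI}\Big(\log\frac{u(Y_j)}{p(Y_j)}+C-\ell\Big)_+&\le\Gamma(u)+x,\\
\sum_{j\in\cI_i}\max\{\Delta_j(u),-A\}&\le2|\cI_i|\log(e^{-cv_u}+e^{-A/2})+2\Gamma(u)+2x,\\
\sum_{j\in\cI_i}\min\{\Delta_j(q_0),A\}&\ge-Cs(\kappa+e^{-A})-x .
\end{align*}
These are Chernoff bounds with exponents $1$, $1/2$ and $-1$, followed by a union bound with weights $e^{-\Gamma(u)}$. In the first line, the exponential of each term has mean at most $1+e^C/n$. The other two use $\E_Qe^{\Delta_j(u)/2}\le e^{-cv_u}$ and $\E_Qe^{-\Delta_j(q_0)}\le e^{C\kappa}$.

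For all real $w$ and $\Delta$,
\[
\min\{\Delta,A\}-A\mathbf 1_{w<A}\le(w+\Delta)_+-w_+\le\max\{\Delta,-A\}+A\mathbf 1_{w<A}.
\]
Apply this to each $j\in\cI_i$ with $w=L_j+e_{ij}-\ell$, which is at least $A$ unless $j$ is weak. The criterion \eqref{eq:qhat} at $u=\hat q_i$ is at least its value at $q_0$. The terms in $\Gamma(u)$ cancel against the penalty, and we obtain
\[
e^{-cv_u}+e^{-A/2}\ge e^{-y},\qquad y=C(\kappa+\eta A+e^{-A}).
\]
Choose $c_0$ and $C_0$ so that $y\le A/4$ and $e^{-A/4}\le1/2$. Then $e^{-cv_u}\ge e^{-y}(1-e^{-A/4})$, which gives $v_u\le v$.
\end{proof}

\begin{lemma}\label{lem:score}
Let $1/\ell\le v\le C\sqrt\ell$. Fix the sequences other than $Y_i$ so that $\cA_i$ holds, and put $Z_i=\hat S_i-S_i$. There is a constant $C_1$ for which the following hold.
\begin{enumerate}
\item[(a)] $P(\hat S_i\ge x)\le Ce^{-x}/n$ for all $x$.
\item[(b)] If $V\ge C_1\ell$, then $Q(\hat S_i\le\ell)\le n^{-2}$.
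\item[(c)] If $V\le C_1\ell$, the event $\{k\le S_i\le k+1,\ |Z_i|\ge z\}$ has probability at most $Cn^{-1}e^{-k}\epsilon_\lambda(z)$ under $P$, and at most $C\omega e^{ak}\epsilon_\lambda(z)$ under $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:tilt}(a) gives $m\|\hat r_i-r\|^2\le Cv$, and hence $m\|\hat r_i-\hat p_i\|^2\asymp\ell$. We have
\[
\Big(\int\frac{p\,\hat r_i}{\hat p_i}\Big)^m=\Big(1+\int\frac{(p-\hat p_i)(\hat r_i-\hat p_i)}{\hat p_i}\Big)^m\le e^{C\sqrt{\zeta\ell}}\le C .
\]
Under the density proportional to $p\,\hat r_i/\hat p_i$, the score has variance of order $\ell$. Changing measure and using Lemma~\ref{lem:basic}(b) gives $P(k\le\hat S_i\le k+1)\le Ce^{-k}/n$, which proves (a).

If $V/\ell$ is large, then $a\asymp\sqrt{V/\ell}$. By \eqref{eq:shift} and \eqref{eq:mean},
\[
\E_Q\hat S_i\ge ca\ell-C(v+\sqrt{vV})\ge c\sqrt{\ell V}.
\]
The variance is at most $C\ell$, so Lemma~\ref{lem:basic}(a) with $\lambda=-1$ proves (b).

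Under $R$, \eqref{eq:mean} gives $|\E Z_i|+\Var Z_i\le C(v+\sqrt{\zeta\ell})\le Cv$. Lemma~\ref{lem:basic}(c) and \eqref{eq:lr} prove (c).
\end{proof}

\subsection{Completion of the Proof}

Since $\kappa\le1$, we have $s\ge2$. Apply Lemma~\ref{lem:est} with $A=\log\ell$ and $\eta=\ell^{-1/4}$. At a cost of $C\ell^{-1/5}$ in probability, all $\cA_i$ hold on $\{\cI^*=\cI\}$ with $v=C(\kappa+\ell^{-1/5})$. We may assume that $v$ is below a small constant. If $V\ge C_1\ell$, Lemma~\ref{lem:score}(a,b) shows that the level $\ell$ separates the two groups of scores, except with probability $C/n$. So let $V\le C_1\ell$.

Let $1\le x\le\sqrt\ell$ and $0<z<1$, and consider the following conditions.
\begin{enumerate}
\item[(1)] $\xi\le x$, all typical scores are below $x$, and at most $e^{2x}$ typical scores are at least $-x-1$.
\item[(2)] Every $i\in\cI$ with $\hat S_i<x$ has $|Z_i|\le z$.
\item[(3)] Every $j\notin\cI$ with $\hat S_j\ge-x-1$ has $|Z_j|\le z$.
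\end{enumerate}
We bound the probability that they fail while $\cI^*=\cI$ and all $\cA_i$ hold. For (1) it is at most $Ce^{-x}$, by Lemmas~\ref{lem:window} and~\ref{lem:score}(a) and Markov's inequality. For (2) and (3), take a large constant $\lambda$ and use
\[
\epsilon_\lambda(\max\{z,y\})\le C(\sqrt v/z)\min\{1,e^{-\lambda y/2}\}.
\]
If $i$ violates (2) and $S_i\in[k,k+1]$, then $|Z_i|\ge\max\{z,k-x\}$. Success of the oracle also forces $k\ge-\xi-1$ and $M_i\ge X$. Summing Lemma~\ref{lem:score}(c) over $k$ gives a conditional probability of at most $C\omega e^{C(x+\xi)}\sqrt v/z$. By Lemma~\ref{lem:window}, the total over $i\in\cI$ on $\{\xi\le x\}$ is at most $Ce^{Cx}\sqrt v/z$. If $j$ violates (3) and $S_j\in[k,k+1]$, then $|Z_j|\ge\max\{z,-x-2-k\}$. Summing over $k$ and $j$ gives at most $Ce^x\sqrt v/z$.

Suppose that $\cI^*=\cI$ and that (1)--(3) hold. For $i\in\cI\setminus\hI$ and $j\in\hI\setminus\cI$, we have $\hat S_i\le\hat S_j<x$. Hence $|Z_i|\le z$ and $\hat S_j\ge X-z\ge-x-1$, and so $|Z_j|\le z$. It follows that $|\hI\setminus\cI|\le e^{2x}$ and
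\[
\sum_{i\in\cI}S_i-\sum_{i\in\hI}S_i\le2ze^{2x}.
\]
The posterior probability $\pi(J)$ of an $s$-set $J$ is proportional to $\exp((1+a)\sum_{i\in J}S_i)$. The excess probability of error is
\begin{equation}\label{eq:post}
\E[\pi(\cI^*)-\pi(\hI)]=\E\big[1-\pi(\hI)/\pi(\cI^*);\ \cI^*=\cI\big].
\end{equation}
It is therefore at most $C\big(\ell^{-1/5}+e^{-x}+e^{Cx}(z+\sqrt v/z)\big)$. Taking $z=v^{1/4}$ and $x=c\log(1/v)$ completes the proof.

\section{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

We may assume $\kappa\le W$ and $t<2$. Since $1\le W\le2\sqrt\ell$, terms of order $(\kappa+\log\ell)/\sqrt\ell$ are within the claimed bound. We bound $\Pr(\cI^*=\cI,\hI\ne\cI)$. By Lemma~\ref{lem:est} with $\eta=c_0$ and $A=C_0(\kappa+1)$, we may assume that $\cA_i$ holds with $v=C(\kappa+1)$ whenever $\cI\ne\{i\}$. We may also assume \eqref{eq:e}.

\emph{Typical sequences.} Under $P$, the sum $\sum_ue^{-\Gamma(u)}u(Y)/p(Y)$ has mean at most one. Hence $\mathcal J_0$ contains a typical index with probability at most $C/\ell$.

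If $\mathcal J_1$ contains a typical index, it contains at least $\max\{1,\hat k-s\}$ of them. Let $j\ge0$ be such that $\max\{1,\hat k-s\}\in[2^j,2^{j+1})$. Then $W_{\hat k}\ge W/\sqrt{j+3}$. By Lemma~\ref{lem:score}(a) and Markov's inequality, the probability of this event is at most
\[
\sum_{j\ge0}\frac{C\sqrt{j+3}}{2^jW}\le\frac CW .
\]

\emph{One anomalous sequence.} Let $\cI=\{i\}$. By Markov's inequality, $\Delta_i(q_0)\ge-C\kappa-\log\ell$ except with probability $1/\ell$. Taking $u=q_0$ then shows that $i\in\mathcal J_0$ unless $L_i<\ell+C(\kappa+\log\ell)+\bar e$. By \eqref{eq:weak}, this occurs together with $\cI^*=\cI$ with probability at most $C(\kappa+\log\ell)/\sqrt\ell$.

\emph{Several anomalous sequences.} Let $s\ge2$. If all anomalous scores are at least $\log W$, then $\hat k\ge s$ and $\cI\subset\mathcal J_1$. For $V\ge C_1\ell$, Lemma~\ref{lem:score}(b) shows that this fails with probability at most $1/n$.

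Let $V\le C_1\ell$ and $i\in\cI$. If $S_i\in[k,k+1]$ and $\hat S_i<\log W$, then $|Z_i|\ge k-\log W$. Fix a constant $\lambda\ge|a|+1$. Given the other sequences, on $\cA_i$, Lemma~\ref{lem:score}(c) yields
\begin{align*}
Q(S_i\ge X,\ \hat S_i<\log W)&\le C\omega\sum_{k\ge-\xi-1}e^{ak}\epsilon_\lambda(k-\log W)\\
&\le C\omega\,(v+\log 2W)\,e^{C\xi+C|a|W}.
\end{align*}
In the last step, the terms decay geometrically once $k>\log W+Cv$, and $\log W+Cv\le CW$. Success of the oracle implies $S_i\ge X$ and $M_i\ge X$. Summing over $i\in\cI$ and applying Lemma~\ref{lem:window} bounds the probability of a miss by
\[
C\,\frac{v+\log 2W}{W}+\Pr(\xi>\sqrt\ell)\le C\,\frac{\kappa+\log2W}{W}.
\]
This completes the proof.

\section{Proofs of Theorem~\ref{thm:conv} and Proposition~\ref{prop:sep}}\label{app:conv}

\subsection{The Family of Densities}

Let $p\equiv1$. Fix a nonzero smooth function $\psi$, with $|\psi|\le1$ and support in $(0,1)^d$, that changes sign under a reflection of the cube. Let $\psi_0$ be its copy rescaled to $[0,1/2]^d$. Divide $[1/2,1]^d$ into $N=\lceil(sm)^{\gamma/d}\rceil^d$ congruent cubes, called cells, and let $\psi_1,\ldots,\psi_N$ be the copies of $\psi$ on them. For $\theta$ uniform on $\{-1,1\}^N$, put
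\[
q_\theta=1+\mu\psi_0+\delta\sum_{k=1}^N\theta_k\psi_k,\qquad\delta=\sqrt{v/m}.
\]
There is a constant $\varepsilon\in(0,1)$ such that $q_\theta\in\cF$ whenever $0\le\mu\le\varepsilon$ and $0\le v\le\varepsilon\kappa$. We also require $v\le\ell^{2/3}$. We have $V\asymp m\mu^2+v$. By the reflection symmetry, $t$, $a$, $\omega$ and the laws of $S$, $M$ and $X$ do not depend on $\theta$.

Fix $\Lambda\in(0,1/e)$ and let $n$ be large. At $\mu=0$ we have $mD(q_\theta\|p)<\ell$. When $mD(q_\theta\|p)=\ell$, we have $a=0$ and $s\omega W=s/\sqrt{\log2s}\ge1$. At $\mu=C\sqrt{\ell/m}$ with $C$ large, \eqref{eq:lr} gives $s\omega W\le1/n$. This value of $\mu$ is at most $\varepsilon$ if $C_*$ is large. By continuity, we can choose $\mu$ so that
\[
s\omega W=\Lambda,\qquad0<a\le C,\qquad V\asymp m\mu^2\asymp\ell .
\]
Then $b+\frac a2\log\ell=\log\big(s/(\Lambda\sqrt{\log2s})\big)$, and so $a^2\ell\asymp\log(2s/\Lambda)$. Thus
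\begin{equation}\label{eq:a}
c/W\le a\le C\sqrt{\log(1/\Lambda)}/W .
\end{equation}
Let $G(x)=\Pr(M>x)$. From \eqref{eq:up}, \eqref{eq:down} and \eqref{eq:a},
\begin{gather}
\Pr(X\ge x)\le Ce^{-x},\qquad G(x)\ge1-C\Lambda e^{ax},\label{eq:G1}\\
G(x')\le G(x)e^{-c\Lambda(x'-x)/W}\qquad(x\ge0,\ x+h\le x'\le\sqrt\ell).\label{eq:G2}
\end{gather}
Fix a constant $x_0>0$ with $nP(S\ge x_0)\le1/2$. By \eqref{eq:a} and \eqref{eq:G1}, there is a constant $\Lambda_0$ such that, for $\Lambda=\Lambda_0$,
\begin{equation}\label{eq:half}
G(x_0+h+\log2W)\ge1/2 .
\end{equation}

\subsection{The Loss of Evidence}

The next lemma says that a test rarely succeeds unless every anomalous sequence has a margin of order $v$.

\begin{lemma}\label{lem:loss}
There is a constant $c_1\in(0,1)$ such that every test satisfies, on average over $\theta$,
\[
\Pr(\hI=\cI)\le G(c_1v)+Ce^{-cv}/W .
\]
\end{lemma}
\begin{proof}
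Randomly permuting the sequences makes the test symmetric without changing its average error. Fix $\cI$ and $i\in\cI$. Let $\mathcal T$ denote the other anomalous sequences, and put $\varphi=\Pr(\hI=\cI\mid\mathcal T,Y_i)$. This function does not depend on $\theta$. If $Y_i$ is drawn from $P$, it is exchangeable with the typical sequences. Hence, for each $\mathcal T$,
\begin{equation}\label{eq:phi}
\int\varphi\,dP\le\frac1{n-s+1}\le\frac2n .
\end{equation}

Let $\E_R$ denote expectation when $\theta$ is uniform, $\mathcal T$ is drawn from $q_\theta$, and $Y_i$ is drawn from $r_\theta=r(p,q_\theta)$. Let $\bar r(Y)$ be the average of $r_{\theta'}(Y)$ over $\theta'$ drawn from the posterior given $\mathcal T$. Put $\bar S=\log\bar r(Y_i)-\log(n/\sqrt\ell)$. Conditioning on $(\theta,\mathcal T)$ and on $\mathcal T$, respectively, \eqref{eq:phi} gives
\begin{equation}\label{eq:vh}
\E_R[\varphi;S_i\le y]\le2e^y/\sqrt\ell,\qquad\E_R[\varphi;\bar S\le y]\le2e^y/\sqrt\ell .
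\end{equation}

We claim that, for a constant $c_2>0$,
\begin{equation}\label{eq:info}
\E_Re^{(\bar S-S_i)/2}\le e^{-c_2v}.
\end{equation}
The posterior is a product measure, and the normalizing constant of $r_\theta$ does not depend on $\theta$. Hence
\[
e^{\bar S-S_i}=\prod_{k=1}^N(1-\pi_k+\pi_kU_k).
\]
Here $\pi_k$ is the posterior probability of the wrong sign in cell $k$, and $U_k$ is the likelihood ratio of $Y_i$ for flipping that sign.

Condition on the numbers $n_k'$ and $n_k$ of samples of $\mathcal T$ and $Y_i$ in each cell. These counts are independent of $\theta$, and given them the factors are independent. Given also $\theta$ and $\mathcal T$, we have $\E U_k=1$ and $\E(\sqrt{U_k}-1)^2\asymp\min\{1,n_k\delta^2\}$, because $c\le t\le1$. Moreover, $|\sqrt{1-\pi+\pi U}-1|\ge\frac\pi2|\sqrt U-1|$. The square root of the $k$th factor therefore has conditional mean at most
\[
1-c\,\E[\pi_k^2\mid n_k']\min\{1,n_k\delta^2\}.
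\]
At least $N/2$ cells have $n_k'\delta^2\le2sv/N\le2$. In these cells the Hellinger affinity between the two signs is at least $c$. So is the Bayes error, and hence so is $\E[\pi_k^2\mid n_k']$.

The counts $n_k$ are multinomial and independent of the $n_k'$, with $\E n_k\delta^2\asymp v/N\le1$. The inequality $\E\min\{1,Z\}\ge(\E Z)^2/(\E Z+\E Z^2)$ for $Z\ge0$ gives $\E\min\{1,n_k\delta^2\}\ge cv/N$. Multinomial counts are negatively associated \cite{JP}. Thus the mean of a product of nonnegative decreasing functions of distinct counts is at most the product of the means. This gives the bound $(1-cv/N)^{N/2}$ and proves \eqref{eq:info}.

By \eqref{eq:info}, the event $\{\bar S>S_i-c_2v\}$ has probability at most $e^{-c_2v/2}$. It is determined by $\theta$, $\mathcal T$ and the samples of $Y_i$ outside $[0,1/2]^d$. Condition on these. Except with probability $e^{-cm}\le e^{-c_2v/2}/\sqrt\ell$, at least $cm$ samples remain. They give $S_i$ a conditional variance of order $m\mu^2\asymp\ell$. Lemma~\ref{lem:basic}(b) and \eqref{eq:vh} now yield
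\begin{align*}
\E_R[\varphi;\,k\le S_i\le k+1]&\le\frac C{\sqrt\ell}\min\{e^k,\ e^{k-c_2v}+e^{-c_2v/2}\}\\
&\le\frac C{\sqrt\ell}\big(e^{k-c_2v}+e^{k/2-c_2v/4}\big).
\end{align*}
Change the law of $Y_i$ back to $Q$ by \eqref{eq:lr}, and sum over $k\le c_1v$. Since $0<a\le C$, a small $c_1$ gives $\Pr(\hI=\cI,S_i\le c_1v)\le C\omega e^{-cv}$. Summing over $i\in\cI$ and using $s\omega\le1/W$ proves the lemma.
\end{proof}

The oracle succeeds when $X<M$. By \eqref{eq:up},
\[
\Pr(c_1v<M\le X)\le C\sum_{k\ge c_1v-1}e^{-k}\min\{1,e^{ak}/W\}\le C_\Lambda e^{-cv}/W .
\]
The last step is immediate if $a\le1/2$, and otherwise $W\le C_\Lambda$ by \eqref{eq:a}. Together with Lemma~\ref{lem:loss}, this gives, for $x\le c_1v$,
\begin{equation}\label{eq:main}
\Rk\ge\Pr(X<x)\big(G(x)-G(c_1v)\big)-C_\Lambda e^{-cv}/W .
\end{equation}

\subsection{Proof of Parts (a) and (b)}

For (a), take $v=\min\{\varepsilon\kappa,\sqrt\ell\}$, $x=x_0$ and $\Lambda=\Lambda_0$. If $v$ exceeds a large constant, then \eqref{eq:G2}, \eqref{eq:half} and \eqref{eq:main} give
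\[
\Rk\ge\tfrac14(1-e^{-cv/W})-Ce^{-cv}/W\ge c\min\{1,\kappa/W\}.
\]

For (b), take $v=\min\{\varepsilon\kappa,\ell^{2/3}\}$, so that $v/W\to\infty$. We show that $G(c_1v)\to0$ for each fixed $\Lambda$. Along a subsequence with $s\to\infty$, we have $\sqrt\ell/W\to\infty$, and we apply \eqref{eq:G2} with $x=0$ and $x'=\min\{c_1v,\sqrt\ell\}$. Along a subsequence with $s$ bounded, we have $v/\sqrt\ell\to\infty$. In that case \eqref{eq:shift} and \eqref{eq:a} show that $S$ has mean $O(\sqrt\ell)$ and variance $O(\ell)$ under $Q$, and we apply Chebyshev's inequality.

By \eqref{eq:G1} and \eqref{eq:main}, it follows that $\liminf\Rk\ge1-Ce^{-x}-C\Lambda e^{Cx}$ for each $x>0$. Let $\Lambda\to0$ and then $x\to\infty$.

\subsection{Proof of Part (c)}

By (a), it suffices to treat subsequences along which $W$ is bounded and $\kappa$ is bounded away from zero. Take $\Lambda=\Lambda_0$ and a fixed $v\in(0,1]$ with $v\le\varepsilon\kappa$. In this subsection, constants may depend on $v$ and on the bound for $W$.

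Let $\bar\cR$ be the excess error of a test, averaged over $\theta$. On each of the events $\{M-X\ge1,\hI\ne\cI\}$ and $\{M-X\le-1,\hI=\cI\}$, we have $\pi(\hI)\le\pi(\cI^*)/e$. On the first $\cI=\cI^*$, and on the second $\cI=\hI$. By \eqref{eq:post}, each event has probability at most $2\bar\cR$.

Draw $\theta'$ from the posterior given $\cI$ and the anomalous sequences, conditionally independently of $\theta$. Mark quantities computed from $\theta'$ with a prime. Replacing $\theta$ by $\theta'$ preserves the joint law with $\cI$ and the data. Hence
\begin{equation}\label{eq:resample}
4\bar\cR\ge\Pr(M-X\ge1,\ M'-X'\le-1).
\end{equation}

By \eqref{eq:G2}, choose a constant $K$ with $G(K)\le1/10$. Given the cell counts, the events $\{\theta_k\ne\theta_k'\}$ are independent. As in Lemma~\ref{lem:loss}, at least half of them have probability at least $c$. Since $N\to\infty$, \eqref{eq:half} shows that, with probability at least $1/3$,
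\[
M>x_0+1,\qquad M'\le K,\qquad|\{k:\theta_k\ne\theta'_k\}|\ge cN .
\]
Condition on such $\theta$, $\theta'$ and anomalous sequences. The typical sequences remain i.i.d.\ with law $P$. We claim that
\begin{equation}\label{eq:flip}
P(S<0,\ S'>K+1)\ge c/n .
\end{equation}
Put $Z=S'-S$. By \eqref{eq:lr}, it is enough to show that, under $R'$, the event
\[
K+1<S'<K+1+h,\qquad Z>K+1+h
\]
has probability at least $c/\sqrt\ell$. Under $R'$, the mean and variance of $Z$ are of order $v$. Its summands are $O(\delta)$, where $\delta\to0$, and its covariance with $S'$ is $O(v)$.

Split the sequence into halves, and let $z$ be a large constant. By the bivariate central limit theorem, with probability at least $c_z>0$ the first half of $S'$ is within $\sqrt\ell$ of its mean and the first half of $Z$ exceeds $K+1+h+z$. Given this, apply Lemma~\ref{lem:basic}(b,c) to the second half. With probability at least $(1-C/z^2)/\sqrt\ell$, it places $S'$ in the required interval and changes $Z$ by less than $z$. This proves \eqref{eq:flip}.

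By \eqref{eq:flip} and $nP(S\ge x_0)\le1/2$, we have $X<x_0$ and $X'>K+1$ with probability at least $c$. Thus \eqref{eq:resample} gives $\bar\cR\ge c$.

\subsection{Proof of Proposition~\ref{prop:sep}}

Use the same family with $N=\lceil m^{\gamma/d}\rceil^d$ and $v\le\varepsilon m^\gamma$. A separable test succeeds only if $Y_i$ outranks all typical sequences. Let $\varphi$ be the conditional probability of this event given $Y_i$. It satisfies \eqref{eq:phi} and does not depend on the other anomalous sequences. The proof of Lemma~\ref{lem:loss} therefore applies with $\mathcal T$ empty and $\pi_k=1/2$. The proofs of (a) and (b) are then unchanged. If $\alpha<d/2$, then $m^\gamma/W\ge c\,\ell^{\gamma-1/2}\to\infty$.

\section{Proof of Proposition~\ref{prop:s}}\label{app:s}

Use the pair $(p,q)$ of Appendix~\ref{app:conv} with $v=0$ and $\Lambda=\Lambda_0$. Let $\E_0$ denote expectation when all sequences are typical, and put
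\[
A_k=\binom nk^{-1}\max_{|J|=k}\exp\Big(\sum_{i\in J}L_i\Big).
\]
With $k$ anomalous sequences, the oracle succeeds with probability $\E_0A_k$. The success probabilities of a single test at $s$ and $s+1$ sum to at most $\E_0\max\{A_s,A_{s+1}\}$. Also $A_{s+1}/A_s=(s+1)e^{L_{(s+1)}}/(n-s)$, where $L_{(s+1)}$ is the $(s+1)$th largest $L_i$. Therefore, in the model with $s$ anomalous sequences,
\[
2\Ru\ge\E_0\min\{A_s,A_{s+1}\}=\E\Big[\min\Big\{1,\frac{s+1}{n-s}\,n\omega e^{(1+a)X}\Big\};\ \cI^*=\cI\Big].
\]

Let $x=x_0+jh$, where $j$ is an integer with $0\le j\le\log(2W)/h$. By \eqref{eq:down} and the choice of $x_0$, we have $\Pr(x<X<x+h)\ge ce^{-x}$. On this event the minimum above is at least $ce^x/W$. By \eqref{eq:half}, independently of $X$, we have $M>x+h$ with probability at least $1/2$, and then the oracle succeeds. Each $j$ thus contributes at least $c/W$. Summing over $j$ completes the proof.

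\end{document}
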